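# Double Pessimism without the Robust Bellman Equation: A Short Proof via Hybrid Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Blanchet, Lu, Zhang and Zhong (2023). That theorem bounds the suboptimality of their doubly pessimistic algorithm P²MPO for distributionally robust offline reinforcement learning under robust partial coverage. The original proof first establishes the robust Bellman equation by constructing worst-case transition kernels, and then unrolls a recursion for differences of robust action-value functions. We replace both stages by one chain of inequalities between $H+1$ real numbers, which we call *hybrid values*. The hypotheses, the constant and the failure probability are unchanged. The argument uses rectangularity only for the robust set of the true model, so it remains valid even when the robust Bellman equation fails for the estimated models. The same chain yields the companion theorem for robust Markov games and a guarantee for $\mathcal S$-rectangular total variation sets.

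## 1 Introduction

In robust offline reinforcement learning (RL), a learner receives trajectories from one environment and must return a policy that does well in all nearby environments. Blanchet et al. (2023), cited below as [BLZZ], proposed the algorithm P²MPO for this task. It scores a policy by its worst value over all statistically plausible models and all perturbations of those models. Their main theorem states that

$$
\mathrm{SubOpt}(\hat\pi;s_1)\le \sqrt{C^\star}\sum_{h=1}^H\sqrt{\mathrm{Err}_h(n,\delta)},
$$

where $C^\star$ measures the coverage of the data and $\mathrm{Err}_h$ measures the estimation error at step $h$. Their tabular, factored, kernel and neural guarantees all come from substituting error bounds into this inequality.

The original proof rests on the robust Bellman equation, which is proved by a backward induction in [BLZZ, Appendix A.1]. The theorem itself mentions no such equation. This suggests a question:

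> **Q:** *Does the guarantee for double pessimism need robust dynamic programming?*

We show that it does not.

### 1.1 Our Contributions

- **A proof from the definitions.** Fix an estimated model. Let the adversary of the true model control the first $h-1$ transitions, then stop and pay the robust value that the estimated model assigns to the current state. The worst expected total is a number $F_h$. The first of these numbers is the estimated robust value and the last is the true one. Three lines show that $F_{h+1}\le F_h+\sqrt{C^\star\mathrm{Err}_h}$, and the theorem follows by summing. Appendix A contains the whole proof.

- **Weaker structural requirements.** The proof needs no worst-case kernel to exist, and the robust sets of the estimated models may be arbitrary (Remark 3.5).

- **Two extensions.** A two-sided form of the chain gives the theorem of [BLZZ] for robust Markov games (Section 4). A state-by-state form treats the total variation case of the $\mathcal S$-rectangular problem left open in [BLZZ, Section 6.2] (Section 5). The main proof depends on neither extension.

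### 1.2 Related Works

**Analyses of robust RL.** The closest work is [BLZZ], whose proof is the only one we know of the theorem in this generality. We keep its pessimism step and its Cauchy–Schwarz step. It also already contains the idea of minimizing the estimated value function over the true robust set. Table 1 shows what we remove.

Shi and Chi (2024) and Liu and Xu (2024) analyze other algorithms, for tabular and linear models, starting from robust Bellman equations. Ghosh et al. (2025) quote the equation from [BLZZ] and telescope along worst-case kernels in an online setting. Huang et al. (2024) use duality to prove robust simulation lemmas for particular uncertainty sets.

| Ingredient | [BLZZ], Appendices A.1 and B | Appendix A here |
|---|:-:|:-:|
| Robust Bellman equation, for the true and estimated models | used | not used |
| Kernels that are worst-case for all states and steps at once | used | not used |
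| Robust action-value functions and their error recursion | used | not used |
| Attainment of infima over robust sets | used | not used |
| Rectangularity for the estimated models | used | not used |
| Rectangularity for the true model | used | used |
| Pessimism and Cauchy–Schwarz | used | used |

*Table 1: Ingredients of the two proofs of Theorem 3.4.*

**Robust dynamic programming.** The robust Bellman equation is due to Iyengar (2005) and Nilim and El Ghaoui (2005). Wiesemann et al. (2013) treat the $\mathcal S$-rectangular case. It is known that the Bellman recursion bounds the robust value from below for any uncertainty set; see Grand-Clément et al. (2024, eq. (2.13)). Our inequality (A.1) is a one-step form of that observation. Equality (A.2) is an instance of the interchange of infimum and expectation that is standard in stochastic programming (Shapiro, 2017).

**Non-robust offline RL.** Reducing suboptimality to the estimation error along one comparator policy is the usual pessimism argument (Jin et al., 2021). Its model-based form is due to Uehara and Sun (2022). Switching between two systems one step at a time is also a familiar device, closely tied to the simulation lemma (Kearns and Singh, 2002) and the performance difference lemma (Kakade and Langford, 2002). What we add is to perform the switch *inside the infimum* over the true robust set, which makes the robust Bellman equation unnecessary.

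### 1.3 Notations

We write $[H]=\{1,\dots,H\}$, and $\Delta(\mathcal X)$ for the probability measures on $\mathcal X$. A kernel is a map $K_h:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$. It acts on bounded functions by $K_hf(s,a)=\int f(s')\,K_h(\mathrm ds'|s,a)$. The total variation distance is $D_{\rm TV}(p,q)=\sup_B|p(B)-q(B)|$.

## 2 Preliminaries on Robust Markov Decision Processes

This section recalls the setting of [BLZZ] in lighter notation.

### 2.1 Robust Sets and Robust Values

The state space $\mathcal S$ may be infinite, and the action space $\mathcal A$ is finite. The horizon is $H$, the initial state is $s_1$, and the rewards are $R_h:\mathcal S\times\mathcal A\to[0,1]$. A *model* is a sequence $P=(P_h)_{h\in[H]}$ of kernels from a class $\mathcal P_{\rm M}$, and $P^\star$ is the true model. Each $P_h\in\mathcal P_{\rm M}$ has a nonempty *robust set* $\Phi(P_h)$ of kernels. We put $\Phi(P)=\prod_h\Phi(P_h)$.

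For a Markov policy $\pi$ and kernels $K=(K_h)_{h\in[H]}$, let $\mathbb E_K^\pi$ denote expectation over the trajectory from $s_1$ with $a_h\sim\pi_h(\cdot|s_h)$ and $s_{h+1}\sim K_h(\cdot|s_h,a_h)$. Let $V_h^\pi(s;K)$ be the expected reward over steps $h,\dots,H$ when this process starts from $s$ at step $h$, with $V_{H+1}^\pi=0$. The robust value and the one-step robust expectation are

$$
V_{h,P}^\pi(s)=\inf_{K\in\Phi(P)}V_h^\pi(s;K),
\qquad
\sigma_{P_h}f(s,a)=\inf_{K_h\in\Phi(P_h)}K_hf(s,a).
\tag{2.1}
$$

**Assumption 2.1 ($\mathcal S\times\mathcal A$-rectangularity).** Each robust set is a product $\Phi(P_h)=\bigotimes_{(s,a)}\mathcal P(s,a;P_h)$ of sets $\mathcal P(s,a;P_h)\subseteq\Delta(\mathcal S)$.

The rows of a kernel can therefore be chosen separately. Given a bounded $f$ and $\varepsilon>0$, choosing each row within $\varepsilon$ of its infimum gives

$$
K_hf\le\sigma_{P_h}f+\varepsilon\quad\text{on }\mathcal S\times\mathcal A,\qquad\text{for some }K_h\in\Phi(P_h).
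\tag{2.2}
$$

**Remark 2.2 (Measurability).** For countable $\mathcal S$ there is nothing to check. For general $\mathcal S$ we keep the conventions implicit in [BLZZ]. The functions in (2.1) are measurable, as Condition 3.2 presupposes, and row-by-row minimization produces an admissible kernel. The proof in [BLZZ] uses (2.2) with $\varepsilon=0$, whereas we need only $\varepsilon>0$.

If $\mathcal S$ is standard Borel, and $f$ and the graph of $(s,a)\mapsto\mathcal P(s,a;P_h)$ are Borel, then a universally measurable choice of $\varepsilon$-optimal rows exists (Bertsekas and Shreve, 1978, Proposition 7.50). If only Borel kernels are admitted, one modifies these choices on null sets, forward in time from the starting state. This does not change the law of the trajectory.

### 2.2 Robust Offline RL

The learner observes $n$ independent trajectories of a behavior policy under $P^\star$. Let $\mu_h$ be the law of $(s_h,a_h)$ in these data, and let $d_{K,h}^\pi$ be its law under $\mathbb E_K^\pi$. With $\pi^\star$ a maximizer of $V_{1,P^\star}^\pi(s_1)$, the loss of a policy $\hat\pi$ is

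$$
\mathrm{SubOpt}(\hat\pi;s_1)=V_{1,P^\star}^{\pi^\star}(s_1)-V_{1,P^\star}^{\hat\pi}(s_1).
$$

## 3 Offline RL in Robust MDPs: Algorithm and Theory

The algorithm, the hypotheses and Theorem 3.4 below are those of [BLZZ, Section 3].

### 3.1 Algorithm Framework: P²MPO

An estimation subroutine turns the data into a confidence region $\hat{\mathcal P}=\prod_h\hat{\mathcal P}_h$, where $\hat{\mathcal P}_h\subseteq\mathcal P_{\rm M}$. The algorithm returns a Markov policy

$$
\hat\pi\in\arg\max_\pi J(\pi),\qquad J(\pi)=\inf_{P\in\hat{\mathcal P}}V_{1,P}^\pi(s_1).
$$

### 3.2 Theoretical Analysis

**Condition 3.1 (Accuracy).** The event $P^\star\in\hat{\mathcal P}$ has probability at least $1-\delta$.

**Condition 3.2 (Estimation error).** With probability at least $1-\delta$, all $P\in\hat{\mathcal P}$ and $h\in[H]$ satisfy

$$
\mathbb E_{\mu_h}\Big[\big(\sigma_{P_h}V_{h+1,P}^{\pi^\star}-\sigma_{P_h^\star}V_{h+1,P}^{\pi^\star}\big)^2\Big]\le\mathrm{Err}_h(n,\delta).
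\tag{3.1}
$$

The coverage coefficient of a policy $\pi$ is

$$
C(\pi)=\max_{h\in[H]}\ \sup_{K\in\Phi(P^\star)}\mathbb E_{\mu_h}\Big[\big(d_{K,h}^\pi/\mu_h\big)^2\Big].
$$

The ratio is a Radon–Nikodym derivative, and $C(\pi)=\infty$ if one of these derivatives does not exist.

**Assumption 3.3 (Robust partial coverage).** $C^\star:=C(\pi^\star)<\infty$.

**Theorem 3.4 (Suboptimality of P²MPO; [BLZZ]).** Let Assumptions 2.1 and 3.3 and Conditions 3.1 and 3.2 hold. Then, with probability at least $1-2\delta$,

$$
\mathrm{SubOpt}(\hat\pi;s_1)\le\sqrt{C^\star}\sum_{h=1}^H\sqrt{\mathrm{Err}_h(n,\delta)}.
$$

*Proof.* The proof is given in Appendix A. ∎

**Remark 3.5 (The Bellman equation is not used implicitly).** The proof applies (2.2) only to the sets $\Phi(P_h^\star)$. The theorem therefore holds when all other robust sets are arbitrary, and in that generality the robust Bellman equation is false.

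For example, take $H=3$, one action, and rewards only at step 3. Let the first transition go to $x$ or $y$ with equal probability, with no uncertainty. Let the second robust set consist of two kernels. One sends $x$ to a state of reward 1 and $y$ to a state of reward 0, and the other does the opposite. Then $V_{2,P}(x)=V_{2,P}(y)=0$, so the Bellman equation would give $V_{1,P}(s_1)=0$. In fact $V_{1,P}(s_1)=1/2$.

## 4 Multi-Agent Extension: Robust Markov Games

We now turn to the game setting of [BLZZ, Section 5]. There are $N$ players, $\mathcal A=\prod_i\mathcal A^i$, and policies are products $\pi=(\pi^i,\pi^{-i})$ of Markov policies. Player $i$ has rewards $R_h^i\in[0,1]$ and robust values $V_{h,P}^{\pi,i}$ defined by (2.1). Set

$$
\mathrm{RNEGap}(\pi;s_1)=\max_i\Big\{\sup_{\nu^i}V_{1,P^\star}^{(\nu^i,\pi^{-i}),i}(s_1)-V_{1,P^\star}^{\pi,i}(s_1)\Big\},
$$

where $\nu^i$ ranges over the Markov policies of player $i$. A robust Nash equilibrium has gap zero. The algorithm P²M²PO returns a minimizer $\hat\pi$ of

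$$
G(\pi)=\max_i\Big\{\sup_{P\in\hat{\mathcal P}}\sup_{\nu^i}V_{1,P}^{(\nu^i,\pi^{-i}),i}(s_1)-\inf_{P\in\hat{\mathcal P}}V_{1,P}^{\pi,i}(s_1)\Big\}.
$$

**Assumption 4.1 (Robust unilateral coverage).** For some robust Nash equilibrium $\bar\pi$, the coefficient $C^{\rm RNE}:=\sup_{i,\nu^i}C\big((\nu^i,\bar\pi^{-i})\big)$ is finite.

**Condition 4.2 (Estimation error).** With probability at least $1-\delta$, inequality (3.1) holds with $V_{h+1,P}^{(\nu^i,\bar\pi^{-i}),i}$ in place of $V_{h+1,P}^{\pi^\star}$, for all $i$, $\nu^i$, $h$ and $P\in\hat{\mathcal P}$.

**Theorem 4.3 (Suboptimality of P²M²PO; [BLZZ]).** Let Assumptions 2.1 and 4.1 and Conditions 3.1 and 4.2 hold. Then, with probability at least $1-2\delta$,

$$
\mathrm{RNEGap}(\hat\pi;s_1)\le2\sqrt{C^{\rm RNE}}\sum_{h=1}^H\sqrt{\mathrm{Err}_h(n,\delta)}.
$$

*Proof.* The proof is given in Appendix B. ∎

This theorem needs a two-sided comparison of values. Its proof therefore does use the other half of the Bellman equation, which we derive there in a few lines.

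## 5 Discussions: $\mathcal S$-rectangular Robust Sets

In an $\mathcal S$-rectangular set, the actions at a state share one perturbation budget. Section 6.2 of [BLZZ] asks for guarantees in this setting under robust partial coverage. The hybrid argument applies once the infimum is taken state by state. We carry this out for the total variation sets

$$
\Phi(P_h)=\Big\{K_h:\ \sum_aD_{\rm TV}\big(K_h(\cdot|s,a),P_h(\cdot|s,a)\big)\le\rho|\mathcal A|\ \text{ for all }s\Big\}.
\tag{5.1}
$$

**Proposition 5.1 ($\mathcal S$-rectangular total variation sets).** Let $\Phi$ be given by (5.1), and let Condition 3.1 and Assumption 3.3 hold. Suppose that, with probability at least $1-\delta$, all $h\in[H]$ and $P_h\in\hat{\mathcal P}_h$ satisfy

$$
\mathbb E_{(s,a)\sim\mu_h}\Big[D_{\rm TV}\big(P_h(\cdot|s,a),P_h^\star(\cdot|s,a)\big)^2\Big]\le\xi.
$$

Then P²MPO has $\mathrm{SubOpt}(\hat\pi;s_1)\le H^2\sqrt{C^\star\xi}$ with probability at least $1-2\delta$.

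*Proof.* The proof is given in Appendix C. ∎

The estimation hypothesis does not involve $\Phi$. It is the type of bound that [BLZZ, Appendix G] states for maximum likelihood regions, with $\xi=\tilde O(1/n)$. We make no claim for other divergences.

## Appendix A. Proof of the Main Result (Theorem 3.4)

Work on the event, of probability at least $1-2\delta$, on which the conclusions of Conditions 3.1 and 3.2 both hold. Fix $P\in\hat{\mathcal P}$ and abbreviate

$$
W_h=V_{h,P}^{\pi^\star},\qquad \mathbb E_K=\mathbb E_K^{\pi^\star},\qquad r_h=R_h(s_h,a_h),\qquad b_h=\sqrt{C^\star\,\mathrm{Err}_h(n,\delta)}.
$$

Every $L\in\Phi(P)$ satisfies $L_hV_{h+1}^{\pi^\star}(\cdot\,;L)\ge L_hW_{h+1}\ge\sigma_{P_h}W_{h+1}$, by the two definitions in (2.1). Adding $R_h$, averaging over the action, and taking the infimum over $L$ gives

$$
W_h(s)\ge\mathbb E_{a\sim\pi_h^\star(\cdot|s)}\big[R_h(s,a)+\sigma_{P_h}W_{h+1}(s,a)\big].
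\tag{A.1}
$$

Let $K$ range over the true robust set $\Phi(P^\star)$, and define the hybrid values

$$
F_h=\inf_K\mathbb E_K\big[r_1+\dots+r_{h-1}+W_h(s_h)\big],\qquad h=1,\dots,H+1.
$$

Thus $F_1=V_{1,P}^{\pi^\star}(s_1)$ and $F_{H+1}=V_{1,P^\star}^{\pi^\star}(s_1)$. For each $h\in[H]$,

$$
\begin{align}
F_{h+1}&=\inf_K\mathbb E_K\big[r_1+\dots+r_h+\sigma_{P_h^\star}W_{h+1}(s_h,a_h)\big]\tag{A.2}\\
&\le\inf_K\mathbb E_K\big[r_1+\dots+r_h+\sigma_{P_h}W_{h+1}(s_h,a_h)\big]+b_h\tag{A.3}\\
&\le F_h+b_h.\tag{A.4}
\end{align}
$$

- For (A.2), replace $W_{h+1}(s_{h+1})$ by its conditional mean $K_hW_{h+1}(s_h,a_h)$. The law of $(s_1,a_1,\dots,s_h,a_h)$ does not depend on $K_h$. By (2.2), the infimum over $K_h$ therefore passes inside the expectation.

- For (A.3), put $e_h=\sigma_{P_h^\star}W_{h+1}-\sigma_{P_h}W_{h+1}$. For every $K$, Cauchy–Schwarz, Assumption 3.3 and (3.1) give
$$
\big|\mathbb E_K[e_h(s_h,a_h)]\big|=\Big|\mathbb E_{\mu_h}\big[(d_{K,h}^{\pi^\star}/\mu_h)\,e_h\big]\Big|\le b_h.
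\tag{A.5}
$$

- For (A.4), condition on the trajectory up to $s_h$ and apply (A.1).

Summing over $h$ gives $V_{1,P^\star}^{\pi^\star}(s_1)-\sum_hb_h\le V_{1,P}^{\pi^\star}(s_1)$. Now take the infimum over $P\in\hat{\mathcal P}$. Since $\hat\pi$ maximizes $J$ and $P^\star\in\hat{\mathcal P}$,

$$
V_{1,P^\star}^{\pi^\star}(s_1)-\sum_{h=1}^Hb_h\ \le\ J(\pi^\star)\ \le\ J(\hat\pi)\ \le\ V_{1,P^\star}^{\hat\pi}(s_1).
$$

This is the claimed bound. ∎

## Appendix B. Proof for Robust Markov Games (Theorem 4.3)

Work on the intersection of the events in Conditions 3.1 and 4.2. Fix a player $i$, a policy $\pi=(\nu^i,\bar\pi^{-i})$ and a model $P\in\hat{\mathcal P}$. Use the notation of Appendix A with $\pi$, $R^i$ and $C^{\rm RNE}$ in place of $\pi^\star$, $R$ and $C^\star$. Put $B=\sum_hb_h$.

**Equality in (A.1).** Call the right side of (A.1) $T_h(s)$, so that $T_h\le W_h$. Given $\varepsilon>0$, use (2.2) to choose $L\in\Phi(P)$ with $L_hW_{h+1}\le\sigma_{P_h}W_{h+1}+\varepsilon$ for all $h$. If $V_{h+1}^\pi(\cdot\,;L)\le W_{h+1}+(H-h)\varepsilon$, then conditioning on the first transition gives

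$$
V_h^\pi(\cdot\,;L)\le T_h+(H+1-h)\varepsilon\le W_h+(H+1-h)\varepsilon.
$$

The premise is trivial for $h=H$, so the display holds for all $h$ by backward induction. Hence $W_h\le V_h^\pi(\cdot\,;L)\le T_h+H\varepsilon$. Letting $\varepsilon\to0$ gives $W_h=T_h$.

**Bounding the gap.** Line (A.4) is now an equality. Thus $F_{h+1}$ and $F_h$ are infima, over the same set, of two functions that differ by at most $b_h$, by (A.5). It follows that $|F_{h+1}-F_h|\le b_h$, and so

$$
\big|V_{1,P}^{\pi,i}(s_1)-V_{1,P^\star}^{\pi,i}(s_1)\big|\le B.
$$

This holds for all $i$, $P$ and $\nu^i$, including $\nu^i=\bar\pi^i$, so it applies to both terms of $G(\bar\pi)$. Since $P^\star\in\hat{\mathcal P}$ and $\hat\pi$ minimizes $G$,

$$
\mathrm{RNEGap}(\hat\pi;s_1)\le G(\hat\pi)\le G(\bar\pi)\le\mathrm{RNEGap}(\bar\pi;s_1)+2B=2B.\qquad∎
$$

## Appendix C. Proof for $\mathcal S$-rectangular Robust Sets (Proposition 5.1)

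Work on the event where $P^\star\in\hat{\mathcal P}$ and the estimation bound holds, and fix $P\in\hat{\mathcal P}$. In Appendix A, replace $\sigma_{P_h}f(s,a)$ by

$$
\tau_{P_h}f(s)=\inf_{L_h\in\Phi(P_h)}\mathbb E_{a\sim\pi_h^\star(\cdot|s)}\big[L_hf(s,a)\big],
$$

and likewise for $P_h^\star$. The conventions of Remark 2.2 now apply state by state.

Inequality (A.1) still holds, by averaging over the action before passing to the infimum, and hence so does (A.4). Equality (A.2) holds because (5.1) lets $K_h$ be chosen separately at each state. It remains to prove (A.3) with $b_h=H\sqrt{C^\star\xi}$. We use a one-step perturbation bound; Lu et al. (2026) derive related bounds in an average-reward setting.

Fix $s$ and $L_h\in\Phi(P_h)$. For each action $a$, let $q_a$, $p_a$ and $p_a^\star$ be the rows of $L_h$, $P_h$ and $P_h^\star$ at $(s,a)$. Set

$$
\alpha_a=D_{\rm TV}(q_a,p_a),\qquad \eta_a=\eta(s,a)=D_{\rm TV}(p_a,p_a^\star),\qquad q_a'=\frac{\alpha_aq_a+\eta_ap_a^\star}{\alpha_a+\eta_a},
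$$

with $q_a'=q_a$ if the denominator vanishes. Since $D_{\rm TV}(q_a,p_a^\star)\le\alpha_a+\eta_a$,

$$
D_{\rm TV}(q_a',p_a^\star)\le\alpha_a,\qquad D_{\rm TV}(q_a',q_a)\le\eta_a.
$$

The first bound shows that $(q_a')_a$ meets the budget (5.1) around $P_h^\star$ at $s$. Since $0\le W_{h+1}\le H$, the second shows that replacing $q_a$ by $q_a'$ raises the mean of $W_{h+1}$ by at most $H\eta_a$. Averaging over the action and taking the infimum over $L_h$ gives

$$
\tau_{P_h^\star}W_{h+1}(s)\le\tau_{P_h}W_{h+1}(s)+H\,\mathbb E_{a\sim\pi_h^\star(\cdot|s)}[\eta(s,a)].
$$

Cauchy–Schwarz gives $\mathbb E_K[\eta(s_h,a_h)]\le\sqrt{C^\star\xi}$ for every $K\in\Phi(P^\star)$, which proves (A.3). The last paragraph of Appendix A then yields $\mathrm{SubOpt}(\hat\pi;s_1)\le H^2\sqrt{C^\star\xi}$. ∎
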